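\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rgen}{\mathcal{R}_{\mathrm{gen}}}
\newcommand{\Rbd}{\mathcal{R}_{\mathrm{bd}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tnu}{\widetilde{\nu}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\TV}{TV}

\title{The Cost of Differential Privacy in Sparse Least Absolute Deviation Regression with General Designs}
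\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least absolute deviation (LAD) regression tolerates errors with no finite moments. Liu, Mao, Zhang and Zhang gave a differentially private algorithm for its sparse version when the covariates have bounded Euclidean norm. Their privacy cost grows polynomially with the dimension $p$. They attributed this to soft thresholding and left its improvement open. We show that a polynomial cost is forced by the design. With $N$ isotropic covariates of norm $\sqrt p$ and polynomially small $\delta$, every $(\epsilon,\delta)$-private estimator of an $s$-sparse weight pays order $\min\{1,\sqrt{ps}\log(ep/s)/(N\epsilon)\}$. Under a sample size condition and polynomial scaling, a soft thresholding estimator that does not know $s$ matches this up to a constant. We then prove a general law. Suppose only that the covariates have bounded second moments, and that $m$ of them typically have a sparse eigenvalue bounded away from zero. With $d=s\log(ep/s)$, the minimax error under pure privacy is of constant order when $N\epsilon\lesssim m$, and beyond that threshold it is
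\[
\sqrt{\frac dN}+\frac{\sqrt{md}}{N\epsilon}.
\]
Both the threshold and the rate are determined up to a factor $d^{o(1)}\log N$. Approximate privacy saves at most a further factor $\log(ep)$.
\end{abstract}

\section{Introduction}

Sparse regression models are often fitted to sensitive records, and differential privacy \cite{dwork} limits what the fitted model reveals about any one of them. Without privacy, sparsity almost removes the effect of the dimension: a weight with $s$ non-zero entries out of $p$ can be estimated from $N$ records with error $\sqrt{s\log(ep/s)/N}$. The least absolute deviation (LAD) loss keeps essentially this rate under very heavy-tailed errors \cite{belloni,wang13}. One would like the same benefits under privacy.

Liu, Mao, Zhang and Zhang \cite{frappe} proposed the FRAPPE algorithm for private sparse LAD regression with covariates of bounded Euclidean norm. Its privacy cost contains a factor $\sqrt p$, whereas hard thresholding methods for least squares pay only $s/(N\epsilon)$ up to logarithms \cite{cai,wanggu}. Remark 5 of \cite{frappe} ascribes the difference to soft thresholding and leaves the improvement open. Later work also regards the factor as suboptimal \cite{chang}.

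However, these results concern different designs. The analyses in \cite{cai,wanggu} bound every coordinate of the covariates. A bound on the Euclidean norm allows a feature to be large on a few records and zero on the rest, and privacy limits what can be learned from a few records. The covariance matrix cannot distinguish the two situations. This leads to our question:
\emph{Which property of the design determines the cost of privacy in sparse LAD regression, and how small can that cost be?}

Our answer is a quantity from non-private theory: the number $m$ of records needed for the design matrix to have a sparse eigenvalue bounded away from zero. Write $d=s\log(ep/s)$. Our contributions are as follows.
\begin{itemize}
\item We determine how far the bound of \cite{frappe} can be improved. For well-conditioned covariates of norm at most $c_x$, where necessarily $c_x\ge\sqrt p$, every private estimator pays $c_x\sqrt s\log(ep/s)/(N\epsilon)$ (Theorem~\ref{thm:lower}). Thus $\sqrt p$ is unavoidable even when $s=1$ is known. Under polynomial scaling and a sample size condition, an efficient soft thresholding estimator matches the bound up to a constant without knowing $s$ (Corollary~\ref{cor:sharp}).

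\item For general designs, we prove that the privacy cost is at least $\sqrt{md}/(N\epsilon)$, and that consistent estimation is impossible when $N\epsilon\lesssim m$. These bounds hold under pure privacy, and up to a factor $\log(ep)$ under approximate privacy.

\item Our main result is that no design is substantially harder (Theorem~\ref{thm:general}). A purely private estimator, which we call Compare And Flatten Estimation (CAFE), attains both bounds up to a factor $d^{o(1)}\log N$. It does not know the covariate distribution, uses only two moments of the covariates and none of the errors, and allows $p\gg N$. It takes exponential time, and its role is to identify the minimax rate.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:alg} describes the problem and the algorithms. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:designs} applies them to standard designs, and Section~\ref{sec:conclusion} concludes. The proofs are in the supplementary material at the end.

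\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $B(\beta,r)$ for a closed Euclidean ball and $\mathbf e_j$ for a coordinate vector. A vector is $s$-sparse if it has at most $s$ non-zero entries. The operator $\soft(g,t)=\sign(g)(|g|-t)_+$ acts coordinatewise, and $\sign(0)=0$. Throughout, $1\le s\le p$, $N\ge3$ and $0<\epsilon\le1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the constants $\kappa$ and $L$ of Section~\ref{sec:theory}.

\section{Preliminaries and Related Works}\label{sec:related}

\subsection{Robust Linear Regression}

Near-oracle rates for $\ell_1$-penalized quantile and LAD regression were established in \cite{belloni,wang13}. Such results rest on a lower bound for the design matrix on sparse or nearly sparse vectors. The sample size at which this bound holds is well understood for covariates with bounded norm \cite{tropp}, bounded coordinates \cite{rudelson} or bounded fourth moments \cite{oliveira}. We take that sample size as the parameter of our model.

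Another route to robustness compares pairs of candidates by bounded tests, following Le Cam and Birg\'e \cite{birge}. Baraud \cite{baraud} aggregates such tests into a posterior-like distribution. Our comparison step is a construction of this kind.

\subsection{Differentially Private Regression}

\begin{defn}[Differential privacy \cite{dwork}]
A randomized algorithm $\Mc$ is $(\epsilon,\delta)$-DP if $\Pb\{\Mc(\mathcal D)\in\mathcal A\}\le e^\epsilon\,\Pb\{\Mc(\mathcal D')\in\mathcal A\}+\delta$ for every measurable $\mathcal A$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. The case $\delta=0$ is called pure privacy.
\end{defn}

Noisy hard thresholding was analyzed for least squares in \cite{cai,wanggu} and for heavy-tailed data with finite moments in \cite{hu,chang}. Distributed private quantile regression is studied in \cite{shen}. Gu and Cai \cite{gucai} treat support recovery, with lower bounds that track $\delta$. Kumar et al.\ \cite{kumar} find a curse of dimensionality in private sparse covariance estimation and PCA.

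The closest work on general designs is by Chen, Li, Rakhlin and Simchi-Levi \cite{chen}. They show that private regression is governed by $L_1$ analogues of the covariance matrix, and our lower bounds use the same phenomenon. Their characterization holds for each covariate distribution. It concerns dense weights and bounded data, and it is tight up to polynomial factors in the dimension, which are the factors at issue here. Brown et al.\ \cite{brown} treat dense least squares with bounded leverage and $\delta>0$.

Under pure privacy, the standard tools are the exponential mechanism \cite{mcsherry}, private hypothesis selection \cite{bksw} and the reductions from robustness \cite{asi,hopkins}. They give near-optimal regression rates for Gaussian covariates \cite{asi,anderson}. For general designs, the reductions lose polynomial factors in $s$ (Remark~\ref{rem:robust}). Table~\ref{tab:compare} compares the sparse results.

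\begin{table}[ht]
\centering\small
\caption{Privacy cost in Euclidean error. Logarithmic factors and sample size conditions are omitted.}
\label{tab:compare}
\begin{tabular}{l|ccccc}
\hline\hline
Method & Covariates & Privacy cost & $\delta=0$ & Cauchy errors & Efficient\\
\hline
\cite{cai,wanggu} & bounded coordinates & $s/(N\epsilon)$ & no & no & yes\\
FRAPPE \cite{frappe} & $\|x\|\le c_x$ & $c_x^2\sqrt p/(N\epsilon)$ & no & yes & yes\\
Algorithm~\ref{alg:soft} & $\|x\|\le c_x$ & $c_x\sqrt s/(N\epsilon)$ & no & yes & yes\\
Algorithm~\ref{alg:cafe} & Assumption~\ref{as:general} & $d^{o(1)}\sqrt{ms}/(N\epsilon)$ & yes & yes & no\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem and Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

We observe $N$ independent copies $(x_i,y_i)$ of
\[
y=x^\top\beta^*+\xi,\qquad
\beta^*\in\mathcal B_s=\{\beta\in\Rb^p:\ \beta\text{ is $s$-sparse},\ \|\beta\|\le1\},
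\]
where $\xi$ has conditional median zero. The weight is bounded as in \cite{frappe}, with the bound normalized to one. The joint distribution of $(x,\xi)$ is unknown. We seek an estimator with small error $\|\hb-\beta^*\|$ that is private on all datasets, with respect to both covariates and responses.

\subsection{Proposed Algorithms}

\noindent\textbf{General designs:}
Fix a $1/N$-net $\Theta\subset\mathcal B_s$ with $|\Theta|\le\binom ps(3N)^s$. CAFE maintains a probability distribution $\nu$ on $\Theta$. It releases nothing until the end, when it draws one point from $\nu$. The distribution is updated by two operations.

The first compares candidates on a batch of $n$ records. For a truncation level $\tau>0$, put $\omega(0)=0$ and
\begin{equation}\label{eq:test}
\omega(z)=\sign(z)\frac{\min\{z^2,\tau^2\}}{\min\{|z|,1\}},\qquad
T(\beta,\beta')=\sum_{i\in\text{batch}}\omega\big(x_i^\top(\beta'-\beta)\big)\,
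\sign\Big(y_i-x_i^\top\frac{\beta+\beta'}2\Big).
\end{equation}
Each record casts a weighted vote for the candidate with the smaller absolute residual, and positive values favor $\beta'$. For $\gamma>0$, define
\begin{equation}\label{eq:compare}
\mathsf{Compare}_{\tau,\gamma}(\nu)(\beta)\ \propto\
\frac{\nu(\beta)}{\sum_{\beta'\in\Theta}\nu(\beta')\exp\{\gamma T(\beta,\beta')\}}.
\end{equation}
The second operation uses no further data. For $\Delta,h>0$, it evens out the mass of different regions:
\begin{equation}\label{eq:flatten}
\mathsf{Flatten}_{\Delta,h}(\nu)(\beta)\ \propto\
\frac{\nu(\beta)}{\nu(B(\beta,\Delta))+e^{-h}}.
\end{equation}

\begin{algorithm}[ht]
\caption{Compare And Flatten Estimation (CAFE)}\label{alg:cafe}
\begin{algorithmic}[1]
\REQUIRE Data, an integer $J$, and parameters $(\tau_v,\gamma_v,\Delta_v,h_v)_{v=0}^J$.
\STATE Form disjoint batches $0,\dots,J$ of size $n=\lfloor N/(J+1)\rfloor$. Let $\nu$ be uniform on $\Theta$.
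\FOR{$v=0,\dots,J-1$}
\STATE $\nu\leftarrow\mathsf{Compare}_{\tau_v,\gamma_v}(\nu)$, using batch $v$.
\FOR{$j=0,\dots,J-1$}
\STATE $\nu\leftarrow\mathsf{Flatten}_{\Delta_v,\,2^{-jJ}h_v}(\nu)$.
\ENDFOR
\ENDFOR
\STATE Output a draw $\hb$ from $\mathsf{Compare}_{\tau_J,\gamma_J}(\nu)$, using batch $J$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The idea is as follows. If $\nu$ gives mass $e^{-H}$ to a small ball around $\beta^*$, a private comparison can only discard candidates that lose by about $H/\epsilon$ votes. A survivor may be far from $\beta^*$ if its predictions are wrong only on rare covariates. The sparse eigenvalue condition forces the survivors into far fewer than $e^H$ clusters. These clusters depend on the unknown design, but flattening balances their masses without locating them. This lowers $H$, so the next comparison can detect rarer discrepancies.
\end{rem}

\noindent\textbf{Bounded designs:}
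FRAPPE is initialized by output perturbation \cite{chaudhuri} of an elastic net LAD fit. Algorithm~\ref{alg:soft} repeats this step on the full sample, centers the ridge term at the previous estimate, and soft thresholds after adding the noise. The recentering follows the localization technique of \cite{feldman,asilevy}.

\begin{algorithm}[ht]
\caption{Recentered output perturbation with soft thresholding}\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE Data, a norm bound $c_x$, a penalty $\lambda$, and parameters $(\mu_v,\sigma_v)_{v=1}^V$.
\STATE Project each $x_i$ onto $B(0,c_x)$ and set $\hb_0=0$.
\FOR{$v=1,\dots,V$}
\STATE $\tb_v=\arg\min_{\|\beta\|\le1}\ \frac1N\sum_{i=1}^N|y_i-x_i^\top\beta|+\lambda\|\beta\|_1+\frac{\mu_v}2\|\beta-\hb_{v-1}\|^2$.
\STATE $\hb_v=\soft(\tb_v+g_v,\ 3\sigma_v\sqrt{\log N})$, with independent $g_v\sim \mathrm N(0,\sigma_v^2I_p)$.
\ENDFOR
\STATE Output the projection $\hb$ of $\hb_V$ onto $B(0,1)$.
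\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Results}\label{sec:theory}

We first state the lower bounds, and then the privacy and accuracy of the two algorithms. Fix constants $0<\kappa\le1/2$ and $L\ge1$.

\begin{assum}[Errors]\label{as:error}
The function $\psi_x(t)=\E[\sign(\xi+t)\mid x]$ satisfies $\psi_x(0)=0$ and
\[
\kappa\min\{|t|,1\}\le\sign(t)\,\psi_x(t)\le\kappa^{-1}\min\{|t|,1\}\qquad\text{for all }t\in\Rb.
\]
\end{assum}

\begin{assum}[General design]\label{as:general}
We have $\E(x^\top u)^2\le L\|u\|^2$ for all $2s$-sparse $u$. Moreover, with probability at least $1/2$, independent copies $x_1,\dots,x_m$ of $x$ satisfy
\begin{equation}\label{eq:re}
\frac1m\sum_{i=1}^m(x_i^\top u)^2\ge\frac14\|u\|^2\qquad\text{for all $2s$-sparse }u.
\end{equation}
\end{assum}

\begin{assum}[Bounded design]\label{as:bounded}
We have $\|x\|\le c_x$ and $I_p\preceq\E xx^\top\preceq LI_p$.
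\end{assum}

Assumption~\ref{as:error} covers standard normal and Cauchy errors. For a suitable $\kappa$, it covers every median-zero error satisfying the density assumption of \cite{frappe}. Assumption~\ref{as:bounded} combines the norm bound of \cite{frappe} with the strong convexity and smoothness used in its accuracy theorems, scaled so that the non-private rate is $\sqrt{d/N}$. Taking traces gives $c_x\ge\sqrt p$.

Let $\Rgen$ be the infimum, over $(\epsilon,\delta)$-DP estimators, of the largest value of $\E\|\hb-\beta^*\|$ under Assumptions~\ref{as:error} and~\ref{as:general}. Define $\Rbd$ in the same way under Assumptions~\ref{as:error} and~\ref{as:bounded}.

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $c_x\ge\sqrt p$ and $\delta\le\epsilon p^{-1/4}/10$, then
\[
\Rbd\ge c\min\Big\{1,\ \sqrt{\frac dN}+\frac{c_x\sqrt s\,\log(ep/s)}{N\epsilon}\Big\}.
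\]
If also $N\epsilon\le c\,c_x^2\log(2p)$, then $\Rbd\ge c$.
\item[(b)] If $m\ge C_0d$ and $\delta=0$, then
\[
\Rgen\ge c\min\Big\{1,\ \sqrt{\frac dN}+\frac{\sqrt{md}}{N\epsilon}\Big\}.
\]
If also $N\epsilon\le cm$, then $\Rgen\ge c$.
\item[(c)] If $m\ge C_0s\log(ep)$ and $\delta\le\epsilon/10$, both conclusions of (b) hold with $N\epsilon$ replaced by $N\epsilon\log(ep)$.
\end{enumerate}
Each part holds for one known design with $\E xx^\top=I_p$ and standard normal errors.
\end{thm}

For $c_x=\sqrt p$, the design in part (a) is simply $\pm\sqrt p\,\mathbf e_j$ with $j$ uniform, that is, a signed and standardized categorical feature.

\subsection{Privacy Guarantee}

We now specify the parameters. For Algorithm~\ref{alg:cafe}, define the constants
\[
A=52L/\kappa,\qquad A_1=2A+4,\qquad A_2=\sqrt L+\sqrt{32A_1/\kappa}.
\]
Let $J$ be the smallest positive integer for which $M=2^{J^2}/A_1$ satisfies $M\ge2$ and $M^J\ge d$. Put
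\[
\ell=8\log(4LN),\qquad \eta=\frac{\kappa\epsilon}8\,4^{-(J+1)^2},\qquad
\Gamma=1+48A_2J2^J,\qquad H_v=\ell M^{J-v},
\]
\begin{equation}\label{eq:radius}
r_0=\sqrt{\frac{8H_0}{\kappa n}}+\frac{A_2\sqrt{8mM\ell H_0}}{n\eta},\qquad r_v=\Gamma^vr_0,
\end{equation}
and take
\begin{equation}\label{eq:param1}
\gamma_v=\frac{H_v}{nr_v^2},\qquad
\tau_v^2=\frac{8A_2^2r_v^2\,mM\ell}{H_v},\qquad
\Delta_v=24A_2r_v,\qquad h_v=A_1H_v.
\end{equation}
For Algorithm~\ref{alg:soft}, put $V=2\lceil\log_2N\rceil$, $R_v=\max\{2^{-v},1/c_x\}$ and $w_v=\frac1{2V}+2^{v-V-2}$, and take
\begin{equation}\label{eq:param2}
\lambda=8(L+6)\sqrt{\frac{\log N}N},\qquad
\mu_v=\frac{\kappa}{8c_xR_{v-1}},\qquad
\sigma_v=\frac{5c_x\sqrt{\log(1/\delta)}}{N\epsilon\,\mu_v\sqrt{w_v}}.
\end{equation}
None of the parameters of Algorithm~\ref{alg:soft} involves $s$.

\begin{thm}\label{thm:privacy}
Algorithm~\ref{alg:cafe} is $(\epsilon,0)$-DP provided that
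\begin{equation}\label{eq:size}
n\eta\ge8A_2^2\,mM\ell.
\end{equation}
Algorithm~\ref{alg:soft} is $(\epsilon,\delta)$-DP for $0<\delta\le1/e$.
\end{thm}

\subsection{Statistical Accuracy}

The next theorem is our main result.

\begin{thm}\label{thm:general}
Let $Q=\exp\{C(\log ed)^{2/3}\}$ for a sufficiently large constant $C$, and suppose that $N\epsilon\ge Qm\log N$. Then \eqref{eq:size} holds. Under Assumptions~\ref{as:error} and~\ref{as:general}, the output of Algorithm~\ref{alg:cafe} satisfies
\[
\|\hb-\beta^*\|\le Q\left(\sqrt{\frac{d\log N}N}+\frac{\sqrt{md}\,\log N}{N\epsilon}\right)
\]
with probability at least $1-1/N$, and also in expectation.
\end{thm}

Since $Q\le C_\alpha d^\alpha$ for every $\alpha>0$, Theorems~\ref{thm:lower} and~\ref{thm:general} determine the threshold and the rate up to a factor $d^{o(1)}\log N$ when $\delta=0$. The rate can be written as
\[
\sqrt{\frac dN}\left(1+\sqrt{\frac m{N\epsilon^2}}\right).
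\]
Up to such factors, private estimation therefore becomes possible at $N=m/\epsilon$, and privacy becomes free at $N=m/\epsilon^2$.

\begin{rem}\label{rem:robust}
We know of no earlier guarantee of this order under Assumption~\ref{as:general}, even for $\delta>0$. The reductions of \cite{asi,hopkins} bound the private error by the error of a robust estimator at a contamination level of order at least $d/(N\epsilon)$. For the design of Theorem~\ref{thm:lower}(a), the weights $0$ and $a\mathbf e_1$ give distributions within total variation $\min\{a/c_x,c_x^{-2}\}$. The resulting guarantee is therefore trivial unless $N\epsilon\gtrsim c_x^2d$, and is then at best $c_xd/(N\epsilon)$. Here $m\lesssim c_x^2\log(2p)$, as shown in Section~\ref{sec:designs}. Up to $Q$ and logarithms, Theorem~\ref{thm:general} gains a factor $s$ in the sample size requirement and $\sqrt s$ in the privacy cost.
\end{rem}

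For bounded designs, a larger sample allows an efficient estimator with no factor $Q$. It solves $O(\log N)$ strongly convex programs.

\begin{thm}\label{thm:bounded}
Suppose that Assumptions~\ref{as:error} and~\ref{as:bounded} hold, $0<\delta\le1/e$, and
\begin{equation}\label{eq:size2}
N\ge Cc_x^2s\log N,\qquad N\epsilon\ge Cc_x^2\sqrt{s\log(1/\delta)}\,\log N
\end{equation}
for a sufficiently large constant $C$. Then the output of Algorithm~\ref{alg:soft} satisfies
\[
\|\hb-\beta^*\|\lesssim\sqrt{\frac{s\log N}N}+\frac{c_x\sqrt{s\log N\log(1/\delta)}}{N\epsilon}
\]
with probability at least $1-1/N$, and also in expectation.
\end{thm}

When $N$ is polynomial in $p$, as assumed in \cite{frappe}, Theorems~\ref{thm:lower}(a) and~\ref{thm:bounded} give the exact order.

\begin{cor}\label{cor:sharp}
Fix $\alpha\in(0,1)$. Suppose that $c_x\ge\sqrt p$, $s\le p^{1-\alpha}$, $N\le p^{1/\alpha}$, $p^{-1/\alpha}\le\delta\le\epsilon p^{-1/4}/10$, and \eqref{eq:size2} holds. Then, with constants that also depend on $\alpha$,
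\[
\Rbd\asymp\sqrt{\frac{s\log p}N}+\frac{c_x\sqrt s\,\log p}{N\epsilon}.
\]
\end{cor}

\begin{rem}
The privacy term in Theorem 3 of \cite{frappe} is $G\sqrt{p\log(1/\delta)\log(N\epsilon)}/(N\epsilon)$, where $G\ge4c_x^2$ in our normalization. Corollary~\ref{cor:sharp} shows that, up to logarithms, it can be lowered by a factor $c_x\sqrt{p/s}$ and no further. The remaining factor $c_x\ge\sqrt p$ cannot be removed by hard thresholding, by knowledge of $s$, or by unlimited computation.
\end{rem}

\section{Evaluation on Standard Designs}\label{sec:designs}

Known matrix inequalities turn Theorem~\ref{thm:general} into explicit rates under pure privacy. In each case, assume $I_p\preceq\E xx^\top\preceq LI_p$. We omit the factor $Q\log N$ from the privacy costs.

\smallskip\noindent\textbf{Bounded norm:}
If $\|x\|\le c_x$, the matrix Chernoff inequality \cite{tropp} bounds the failure probability of \eqref{eq:re} by $p\exp\{-9m/(32c_x^2)\}$. Thus $m=\lceil4c_x^2\log(2p)\rceil$ suffices, and the cost is $c_x\sqrt{d\log(2p)}/(N\epsilon)$. Hence both conclusions of Theorem~\ref{thm:lower}(a) are nearly attained with $\delta=0$ and without \eqref{eq:size2}.

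\smallskip\noindent\textbf{Bounded coordinates:}
If $\|x\|_\infty=O(1)$, then Assumption~\ref{as:general} holds with $m=O(s\log^4(ep))$ \cite{rudelson}. The cost is $s/(N\epsilon)$ up to logarithms. This is the order obtained in \cite{cai,wanggu} with $\delta>0$ and light-tailed errors.

\smallskip\noindent\textbf{Bounded fourth moments:}
If $\E(x^\top u)^4=O(\|u\|^4)$, the lower tail bound of \cite{oliveira}, applied to each support of size $\min\{2s,p\}$, gives $m=O(d)$. The cost is $d/(N\epsilon)$.

\section{Conclusion}\label{sec:conclusion}

Up to a factor $d^{o(1)}\log N$, the cost of pure privacy in sparse LAD regression is $\sqrt{md}/(N\epsilon)$, where $m$ is the sample size at which the design acquires a sparse eigenvalue bound. Norm-bounded designs can require $m$ of order $p\log p$, which explains why the factor $\sqrt p$ in \cite{frappe} cannot be removed. For those designs, soft thresholding is minimax optimal in the regime of Corollary~\ref{cor:sharp}. We have not determined whether the factor $Q\log N$ is needed for general designs, or whether the general rate can be attained without knowing $s$ and $m$.

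\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:lower}}

We use the standard combination of coupling and group privacy; see \cite{barber,acharya}.

\begin{lem}\label{lem:testing}
Let $P_0,\dots,P_k$, with $k\ge2$, be distributions of one record such that $\TV(P_j,P_0)\le\vartheta$ for all $j$. Let $\mathcal A_1,\dots,\mathcal A_k$ be disjoint. If $N\epsilon\vartheta\le(\log k)/160$ and $\delta\le\epsilon k^{-1/4}/8$, then every $(\epsilon,\delta)$-DP algorithm satisfies $k^{-1}\sum_{j=1}^kP_j^N(\Mc\in\mathcal A_j)\le3/4$.
\end{lem}

\begin{proof}
Couple samples from $P_j^N$ and $P_0^N$ so that the expected number of differing records is at most $N\vartheta$. By Markov's inequality, this number exceeds $t=(\log k)/(4\epsilon)$ with probability at most $1/40$. For datasets that differ in at most $t$ records, iterating the definition of privacy gives $\Pb\{\Mc(\mathcal D)\in\mathcal A\}\le e^{t\epsilon}(\Pb\{\Mc(\mathcal D')\in\mathcal A\}+\delta/\epsilon)$. Hence
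\[
P_j^N(\Mc\in\mathcal A_j)\le k^{1/4}P_0^N(\Mc\in\mathcal A_j)+\tfrac18+\tfrac1{40}.
\]
The average over $j$ is at most $2^{-3/4}+1/8+1/40<3/4$.
\end{proof}

All designs below have $\E xx^\top=I_p$, and $\xi\sim\mathrm N(0,1)$ is independent of $x$. The law $P_\beta$ of one record then satisfies
\[
\TV(P_\beta,P_{\beta'})\le\E\min\{1,|x^\top(\beta-\beta')|\},\qquad
\mathrm{KL}(P_\beta,P_{\beta'})=\tfrac12\|\beta-\beta'\|^2.
\]
We use two standard facts.
\begin{enumerate}
\item[(F1)] There is a set $\mathcal V$ of at least $\max\{2,e^{cd}\}$ $s$-sparse unit vectors with pairwise distances at least $1/2$ (the sparse Varshamov--Gilbert bound; see \cite{raskutti}).
\item[(F2)] If $k\ge Cd$, then with probability at least $0.9$, independent standard Gaussian vectors $g_1,\dots,g_k$ satisfy $\sum_i(g_i^\top u)^2\ge k\|u\|^2/2$ for all $2s$-sparse $u$ \cite{baraniuk}.
\end{enumerate}
Fano's inequality applied to a multiple of $\mathcal V$, or a two-point test when $d$ is bounded, gives the usual non-private bound $c\min\{1,\sqrt{d/N}\}$ for every such design. It remains to prove the privacy terms and the thresholds.

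\medskip\noindent\textbf{Rare features.}
Call coordinate $j$ \emph{$R$-rare} if $|x_j|=R$ with probability $R^{-2}$ and $x_j=0$ otherwise. Suppose that $s'q$ coordinates are $R$-rare, where $1\le s'\le s$ and $q\ge1$. We claim that the minimax risk is at least $a\sqrt{s'}/8$ whenever
\begin{equation}\label{eq:rare}
0<a\le\frac1{\sqrt{s'}},\qquad
N\epsilon\min\Big\{\frac aR,\frac1{R^2}\Big\}\le\frac{\log(2q)}{160},\qquad
\delta\le\frac{\epsilon}{10q^{1/4}}.
\end{equation}

Split these coordinates into $s'$ groups of size $q$. Independently in each group, let $\beta^*$ be uniform over the $2q$ vectors $\pm a\mathbf e_j$, and set all other coordinates to zero. Fix one group and condition on the others. Each of the $2q$ resulting laws is within total variation $\min\{a/R,R^{-2}\}$ of the law in which that group is zero. Open balls of radius $a/2$ around the $2q$ choices are disjoint. By Lemma~\ref{lem:testing} with $k=2q$, the error on the group is at least $a/2$ with probability at least $1/4$. If $F$ counts the groups where this happens, then $\|\hb-\beta^*\|\ge a\sqrt F/2\ge aF/(2\sqrt{s'})$ and $\E F\ge s'/4$. The claim follows.

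\medskip\noindent\textbf{Part (a).}
For each $j\le p$, let $x=\pm c_x\mathbf e_j$, with a uniform sign, with probability $c_x^{-2}$. Let $x=0$ with the remaining probability. Assumption~\ref{as:bounded} holds and all coordinates are $c_x$-rare. Apply \eqref{eq:rare} with
\[
s'=s,\qquad q=\lfloor p/s\rfloor,\qquad
a=\min\Big\{\frac1{\sqrt s},\ \frac{c_x\log(2q)}{160N\epsilon}\Big\}.
\]
This gives the rate, because $2q\ge\max\{2,p/s\}$. The choice $s'=1$, $q=p$, $a=1$ gives the threshold.

\medskip\noindent\textbf{Part (b).}
Put $\pi=C_0d/m\le1$. With probability $\pi$ draw $x$ from $\mathrm N(0,\pi^{-1}I_p)$, and otherwise let $x=0$. For large $C_0$, at least $m\pi/2=C_0d/2$ of $m$ draws are non-zero with probability at least $0.9$. By (F2), Assumption~\ref{as:general} holds.

For $u\in\mathcal V$ and $0<a\le1$ we have $\TV(P_{au},P_0)\le\min\{\pi,a\sqrt\pi\}$. Apply Lemma~\ref{lem:testing} to the open balls of radius $a/4$ around the points $au$. The risk is at least $a/16$ whenever $N\epsilon\min\{\pi,a\sqrt\pi\}\le(\log|\mathcal V|)/160$. For a small absolute constant $c$, this permits $a=\min\{1,c\sqrt{md}/(N\epsilon)\}$. It also permits $a=1$ when $N\epsilon\le cm$.

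\medskip\noindent\textbf{Part (c).}
Put $R^2=2m/(C_0\log(ep))\ge2s$. For each $j\le s$, let $x=\pm R\mathbf e_j$ with probability $R^{-2}$. With probability $1/2$, let $x$ be zero on the first $s$ coordinates and $\mathrm N(0,2I_{p-s})$ on the rest. Otherwise let $x=0$.

Take $C_0$ large. By Chernoff's inequality and a union bound, with probability at least $0.9$, a sample of size $m$ contains each of the $s$ axes at least $m/(2R^2)$ times and has at least $m/4$ rows of the Gaussian type. Together with (F2), this gives Assumption~\ref{as:general}.

Now apply \eqref{eq:rare} with $q=1$. Taking $s'=s$ gives the bound $c\min\{1,R\sqrt s/(N\epsilon)\}$, and $R\sqrt s\ge c\sqrt{md}/\log(ep)$. Taking $s'=a=1$ gives the threshold. \qed

\section{Proof of Theorem~\ref{thm:privacy}}

\noindent\textbf{Algorithm~\ref{alg:cafe}.}
Considering the cases $\tau\le1$ and $\tau>1$ in \eqref{eq:test} shows that
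\begin{equation}\label{eq:omega}
|\omega(z)|\le\max\{\tau,\tau^2\},\qquad
\omega(z)^2\le\max\{1,\tau^2\}\min\{z^2,\tau^2\}.
\end{equation}
The sequence $\gamma_v$ is decreasing, so \eqref{eq:radius}, \eqref{eq:param1} and \eqref{eq:size} give
\begin{equation}\label{eq:temp}
\gamma_v\le\frac\kappa8,\qquad
\gamma_v\tau_v^2=\frac{8A_2^2mM\ell}n\le\eta\le\frac\kappa8,\qquad
(\gamma_v\tau_v)^2\le\frac{8A_2^2mM\ell H_0}{(nr_0)^2}\le\eta^2.
\end{equation}
Replacing one record therefore changes each $\gamma_vT(\beta,\beta')$ by at most $2\eta$.

Call a positive function of the dataset \emph{$\alpha$-stable} if replacing one record changes its logarithm by at most $\alpha$. Sums of $\alpha$-stable functions are $\alpha$-stable, and the parameters add under products and ratios. Suppose that every $\nu(\beta)$ is $\alpha$-stable. Then the denominators in \eqref{eq:compare} and \eqref{eq:flatten} are $(\alpha+2\eta)$-stable, the ratios are $(2\alpha+2\eta)$-stable, and the normalized weights are $(4\alpha+4\eta)$-stable.

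The algorithm starts with $\alpha=0$ and performs at most $(J+1)^2$ operations. Every output probability is thus $\alpha$-stable with $\alpha\le2\eta\,4^{(J+1)^2}\le\epsilon$, which is pure privacy.

\medskip\noindent\textbf{Algorithm~\ref{alg:soft}.}
Given $\hb_{v-1}$, the objective is $\mu_v$-strongly convex, and replacing one record changes it by a $(2c_x/N)$-Lipschitz function. Hence $\tb_v$ changes by at most $S_v=2c_x/(N\mu_v)$.

We use three facts on zero-concentrated privacy (zCDP) \cite{bun}: adding $\mathrm N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP; these parameters add under adaptive composition; and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP. Since $\sum_vw_v\le1$, the total parameter is $\varrho=\sum_vS_v^2/(2\sigma_v^2)\le\epsilon^2/(9\log(1/\delta))$. The claim follows from $\epsilon/9+2\epsilon/3\le\epsilon$. \qed

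\section{Proof of Theorem~\ref{thm:general}}

Define the truncated prediction distance and its ball around $\beta^*$ by
\[
\rho_\tau(u)=\big(\E\min\{(x^\top u)^2,\tau^2\}\big)^{1/2},\qquad
K(\tau,a)=\{\beta\in\Theta:\rho_\tau(\beta-\beta^*)\le a\}.
\]
Since $\min\{|z|,\tau\}$ is subadditive, $\rho_\tau$ satisfies the triangle inequality. Also $\rho_\tau(u)\le\sqrt L\|u\|$ for $2s$-sparse $u$. We show that $K(\tau,a)$ consists of few Euclidean clusters, that a comparison concentrates $\nu$ on this set, and that flattening balances the clusters.

The first lemma uses the random restriction argument familiar from Dudley's entropy bound \cite{dudley}. It is the only place where \eqref{eq:re} is needed.

\begin{lem}[Few clusters]\label{lem:entropy}
Let $\tau,a>0$ and $k=8ma^2/\tau^2$. Under Assumption~\ref{as:general}, $K(\tau,a)$ is covered by at most
\[
4\big(1+2m\sqrt{32mL}/\tau\big)^k
\]
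sets of diameter at most $24a$. If $k<1$, then $K(\tau,a)\subseteq B(\beta^*,6a)$.
\end{lem}

\begin{proof}
Let $X$ be an auxiliary $m\times p$ matrix whose rows are independent copies of $x$. Call $\beta\in K(\tau,a)$ \emph{good for $X$} if \eqref{eq:re} holds and $z=X(\beta-\beta^*)$ satisfies
\[
\sum_{i=1}^m\min\{z_i^2,\tau^2\}\le8ma^2,\qquad \|z\|^2\le32mL.
\]
Since $\|\beta-\beta^*\|\le2$, each displayed inequality fails with probability at most $1/8$ by Markov's inequality. So each $\beta\in K(\tau,a)$ is good with probability at least $1/4$.

Encode a good $\beta$ by rounding each entry of $z/\tau$ toward zero. The code is an integer vector with at most $k$ non-zero entries, each of size at most $\sqrt{32mL}/\tau$. There are at most $(1+2m\sqrt{32mL}/\tau)^k$ such vectors. The rounding changes $z_i$ by at most $\min\{|z_i|,\tau\}$, so $z$ is within $\sqrt{8m}\,a$ of $\tau$ times its code. If two good points $\beta,\beta'$ have the same code, then \eqref{eq:re} gives
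\[
\|\beta-\beta'\|\le\frac2{\sqrt m}\|X(\beta-\beta')\|\le4\sqrt8\,a<12a.
\]

Take a maximal subset of $K(\tau,a)$ with pairwise distances greater than $12a$. For some realization of $X$, at least a quarter of its points are good, and these have distinct codes. This bounds the size of the subset. By maximality, the balls of radius $12a$ around its points cover $K(\tau,a)$.

Finally, let $k<1$. Each $\beta\in K(\tau,a)$ is good for some $X$, and its code is zero. Hence $\|z\|\le\sqrt{8m}\,a$, and \eqref{eq:re} gives $\|\beta-\beta^*\|\le2\sqrt8\,a<6a$.
\end{proof}

\begin{lem}[Comparison]\label{lem:compare}
Suppose that Assumptions~\ref{as:error} and~\ref{as:general} hold. Let $\nu$ be a fixed distribution on $\Theta$ with $\nu(B(\beta^*,r))\ge e^{-H}$. Let $\gamma=H/(nr^2)$ satisfy $\gamma\max\{1,\tau^2\}\le\kappa/8$. With probability at least $1-3e^{-H}$ over a batch of size $n$, the distribution $\nu'=\mathsf{Compare}_{\tau,\gamma}(\nu)$ satisfies
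\[
\nu'(B(\beta^*,r))\ge e^{-A_1H},\qquad
\nu'\big(\Theta\setminus K(\tau,A_2r)\big)\le e^{-3A_1H}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: one pair.} Fix $\beta,\beta'\in\Theta$ and let $t$ be one summand of $T(\beta,\beta')$. Put $z=x^\top(\beta'-\beta)$ and $w=x^\top(\beta^*-\beta')$. Then $\E[t\mid x]=\omega(z)\psi_x(w+z/2)$.

If $|w|\le|z|/4$, then $w+z/2$ has the sign of $z$ and magnitude at least $|z|/4$. Assumption~\ref{as:error} gives $\E[t\mid x]\ge\frac\kappa4\min\{z^2,\tau^2\}$.

If $|z|<4|w|$, then
\[
|\omega(z)|\le\max\{|z|,z^2\}\le16\max\{|w|,w^2\},\qquad
|\psi_x(w+z/2)|\le3\kappa^{-1}\min\{|w|,1\}.
\]
So $\E[t\mid x]\ge-48w^2/\kappa$, while $\frac\kappa4\min\{z^2,\tau^2\}\le4w^2/\kappa$.

In both cases $\E[t\mid x]\ge\frac\kappa4\min\{z^2,\tau^2\}-52w^2/\kappa$, and therefore
\[
\E t\ge\frac\kappa4\rho_\tau(\beta-\beta')^2-A\|\beta'-\beta^*\|^2.
\]
By \eqref{eq:omega}, we have $\gamma|t|\le1$ and $\gamma\E t^2\le\frac\kappa8\rho_\tau(\beta-\beta')^2$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, independence of the records, and $n\gamma=H/r^2$, we obtain
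\begin{equation}\label{eq:mgf}
\E e^{-\gamma T(\beta,\beta')}\le
\exp\Big\{\frac H{r^2}\Big(A\|\beta'-\beta^*\|^2-\frac\kappa8\rho_\tau(\beta-\beta')^2\Big)\Big\}.
\end{equation}

\emph{Step 2: mass near $\beta^*$.} Write $B=B(\beta^*,r)$ and $K=K(\tau,A_2r)$, and let $\nu_B$ be $\nu$ conditioned on $B$. Let $W(\beta)$ be the denominator in \eqref{eq:compare}, and put $\tnu=\nu/W$.

Since $T(\beta,\beta')=-T(\beta',\beta)$, \eqref{eq:mgf} gives $\E W(\beta)\le e^{AH}$ for $\beta\in B$. So $\sum_\beta\nu_B(\beta)W(\beta)\le e^{(A+1)H}$ with probability at least $1-e^{-H}$. On this event, Jensen's inequality gives
\begin{equation}\label{eq:near}
\tnu(B)=\nu(B)\sum_\beta\frac{\nu_B(\beta)}{W(\beta)}\ge e^{-(A+2)H}.
\end{equation}

\emph{Step 3: mass elsewhere.} Restricting the sum in $W(\beta)$ to $B$ and applying Jensen's inequality gives, for every $\beta$,
\[
\frac1{W(\beta)}\le e^H\sum_{\beta'}\nu_B(\beta')e^{-\gamma T(\beta,\beta')}.
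\]
If $\beta\notin K$ and $\beta'\in B\cap\Theta$, then $\rho_\tau(\beta-\beta')\ge(A_2-\sqrt L)r=r\sqrt{32A_1/\kappa}$. Hence \eqref{eq:mgf} yields $\E\tnu(\Theta)\le e^{(A+1)H}$ and $\E\tnu(\Theta\setminus K)\le e^{(A+1-4A_1)H}$. By Markov's inequality, with probability at least $1-2e^{-H}$,
\[
\tnu(\Theta)\le e^{(A+2)H},\qquad \tnu(\Theta\setminus K)\le e^{(A+2-4A_1)H}.
\]
Combine these bounds with \eqref{eq:near}, using $\nu'=\tnu/\tnu(\Theta)$, $\tnu(\Theta)\ge\tnu(B)$ and $A_1=2(A+2)$.
\end{proof}

The next proof combines two classical devices: the covering inequality used in kernel regression \cite{devroye}, and ball growing \cite{awerbuch}.

\begin{lem}[Flattening]\label{lem:flatten}
Let $K\subseteq\Theta$ be covered by $\Nc\ge1$ sets of diameter at most $\Delta$, and let $q$ be a positive integer with $\log(4\Nc)\le h/q$. Suppose that $\nu(B(\beta^*,R))\ge e^{-h}\ge\nu(\Theta\setminus K)$. Then $\nu'=\mathsf{Flatten}_{\Delta,h}(\nu)$ satisfies
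\[
\nu'(B(\beta^*,R+q\Delta))\ge e^{-2h/q},\qquad
\nu'(\Theta\setminus K)\le2e^h\,\nu(\Theta\setminus K).
\]
\end{lem}

\begin{proof}
Let $\tnu$ be the right-hand side of \eqref{eq:flatten}. If $U$ has diameter at most $\Delta$, then $\nu(B(\beta,\Delta))\ge\nu(U)$ for all $\beta\in U$, so $\tnu(U)\le1$. Also $\tnu(\Theta\setminus K)\le e^h\nu(\Theta\setminus K)\le1$. Since every denominator is at most $2$,
\[
\tfrac12\le\tnu(\Theta)\le\Nc+1\le2\Nc.
\]
This proves the second claim.

Put $b_i=\nu(B(\beta^*,R+i\Delta))$. As $e^{-h}\le b_0\le\dots\le b_q\le1$, some $i<q$ has $b_i/b_{i+1}\ge e^{-h/q}$. For $\beta\in B(\beta^*,R+i\Delta)$, the denominator in \eqref{eq:flatten} is at most $2b_{i+1}$. That ball therefore has $\tnu$-mass at least $e^{-h/q}/2$, and $\nu'$-mass at least $e^{-h/q}/(4\Nc)\ge e^{-2h/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: size of the parameters.} Let $C'$ denote constants depending only on $\kappa$ and $L$. Either $J\le C'$, or minimality of $J$ gives $2^{(J-1)^3}<dA_1^{J-1}$. In both cases,
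\[
J\le C'(\log ed)^{1/3},\qquad M^J\le2^{J^3}\le2^{C'J^2}d.
\]
Each of $M$, $\Gamma^J$, $J+1$ and $\epsilon/\eta$ is at most $2^{C'J^2}$, and $\ell\le C'\log N$. If the constant in $Q$ is large enough, the hypothesis $N\epsilon\ge Qm\log N$ therefore implies \eqref{eq:size}, and \eqref{eq:radius} gives
\begin{equation}\label{eq:final}
6A_2r_J+\frac2N\le Q\left(\sqrt{\frac{d\log N}N}+\frac{\sqrt{md}\,\log N}{N\epsilon}\right).
\end{equation}

\emph{Step 2: the invariant.} We show that, with high probability, just before batch $v$ is used,
\begin{equation}\label{eq:invariant}
\nu(B(\beta^*,r_v))\ge e^{-H_v}.
\end{equation}
For $v=0$ this holds because $r_0\ge1/N$ and $\log|\Theta|\le d+s\log(3N)\le d\ell\le H_0$.

Suppose that \eqref{eq:invariant} holds for some $v\le J$, and put $K=K(\tau_v,A_2r_v)$. The current $\nu$ depends only on earlier batches. By \eqref{eq:temp}, Lemma~\ref{lem:compare} applies conditionally on them. Except with probability $3e^{-H_v}$, the distribution after the comparison satisfies
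\begin{equation}\label{eq:after}
\nu(B(\beta^*,r_v))\ge e^{-h_v},\qquad \nu(\Theta\setminus K)\le e^{-3h_v}.
\end{equation}
For this $K$, the exponent in Lemma~\ref{lem:entropy} is $k=H_v/(M\ell)=M^{J-v-1}$.

\emph{Step 3: the inner loop.} Let $v<J$, so that $k\ge1$. By \eqref{eq:temp}, $\tau_v^2\ge m/N$. Since $m\le N$,
\[
1+2m\sqrt{32mL}/\tau_v\le1+12\sqrt L\,N^{3/2}\le(4LN)^2=e^{\ell/4}.
\]
Lemma~\ref{lem:entropy} thus covers $K$ by $\Nc$ sets of diameter at most $\Delta_v$, where
\[
\log(4\Nc)\le\log16+k\ell/4\le k\ell/2=H_{v+1}/2.
\]

Put $q=2^{J+1}$ and $h^{(j)}=2^{-jJ}h_v$ for $0\le j\le J$. Then $h^{(j+1)}=2h^{(j)}/q$ and $h^{(J)}=H_{v+1}\ge\ell$. In particular, $\log(4\Nc)\le h^{(j)}/q$ for all $j<J$. We claim that after $j$ flattening steps,
\begin{align*}
\nu(B(\beta^*,r_v+jq\Delta_v))&\ge e^{-h^{(j)}},\\
\nu(\Theta\setminus K)&\le\exp\Big\{-3h_v+\sum_{i<j}\big(h^{(i)}+\log2\big)\Big\}\le e^{-h^{(j)}}.
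\end{align*}
The last inequality holds because $\log2\le h^{(i)}/4$ and $\sum_{i\le J}h^{(i)}\le2h_v$. The others hold for $j=0$ by \eqref{eq:after}, and Lemma~\ref{lem:flatten} carries them from $j$ to $j+1$. At $j=J$ the radius is $r_v+Jq\Delta_v=\Gamma r_v=r_{v+1}$. This is \eqref{eq:invariant} for $v+1$.

\emph{Step 4: the output.} For $v=J$ we have $k=1/M<1$, so $K\subseteq B(\beta^*,6A_2r_J)$ by Lemma~\ref{lem:entropy}. By \eqref{eq:after}, the final draw leaves $K$ with probability at most $e^{-\ell}$. Since $H_v\ge\ell\,2^{J-v}$, the total failure probability is at most
\[
3\sum_{v=0}^Je^{-H_v}+e^{-\ell}\le7e^{-\ell}\le1/N.
\]
The error never exceeds $2$, so both conclusions follow from \eqref{eq:final}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}

By \eqref{eq:size2}, $N$ exceeds a large constant and $N\ge c_x^2\log N\ge p$. Put
\[
\Lc_N(u)=\frac1N\sum_{i=1}^N\big(|\xi_i-x_i^\top u|-|\xi_i|\big),\qquad \Lc(u)=\E\Lc_N(u).
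\]
The summands are bounded by $c_x\|u\|$, so no moment of $\xi$ is needed.

\medskip\noindent\emph{Step 1: growth of the loss.}
By Assumption~\ref{as:error}, for every $z\in\Rb$,
\[
\E\big[\,|\xi-z|-|\xi|\ \big|\ x\big]=-\int_0^z\psi_x(-t)\,dt\ge\frac\kappa2\min\{z^2,|z|\}.
\]
For $z=x^\top u$ we have $\min\{z^2,|z|\}\ge z^2/\max\{1,c_x\|u\|\}$. Therefore
\begin{equation}\label{eq:growth}
\Lc(u)\ge\frac\kappa2\|u\|\min\{\|u\|,1/c_x\}.
\end{equation}

\noindent\emph{Step 2: deviations.}
Let $Z_R=\sup_{\|u\|_1\le R}|\Lc_N(u)-\Lc(u)|$, let $\zeta_i$ be independent uniform signs, and put $t=\sqrt{\log N/N}\le1/c_x$. Symmetrization and the contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{ledoux} each cost a factor $2$, and give
\[
\E\exp\Big(\frac{tNZ_R}{4R}\Big)\le\E\exp\Big(t\Big\|\sum_{i=1}^N\zeta_ix_i\Big\|_\infty\Big)\le2p\,e^{NLt^2}.
\]
The last step uses $\cosh u\le1+u^2$ for $|u|\le1$. By Markov's inequality and \eqref{eq:param2}, $\Pb(Z_R>\lambda R/2)\le2pN^{-6}$. Take a union bound over the at most $N$ values $R=2^j/N\le4\sqrt p$ with $j\ge0$. With probability at least $1-2N^{-4}$,
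\begin{equation}\label{eq:deviation}
\Lc_N(u)\ge\Lc(u)-\lambda\|u\|_1\qquad\text{whenever }\|u\|\le2\text{ and }\|u\|_1\ge1/N.
\end{equation}
Also, with probability at least $1-2pVN^{-9/2}$, we have $\|g_v\|_\infty\le t_v:=3\sigma_v\sqrt{\log N}$ for all $v$. We work on these two events, which hold together with probability at least $1-1/N$.

\medskip\noindent\emph{Step 3: one round.}
Define
\[
a=\frac{4\lambda\sqrt s}\kappa,\qquad
b=\frac{240\,c_x\sqrt{s\log N\log(1/\delta)}}{\kappa N\epsilon},\qquad
D_v=\|\hb_v-\beta^*\|.
\]
By \eqref{eq:size2}, both $a$ and $b\sqrt{2V}$ are at most $1/(8c_x)$. We prove $D_v\le R_v$ by induction, starting from $D_0\le1=R_0$.

Let $u=\tb_v-\beta^*$. Comparing the objective at $\tb_v$ and at $\beta^*$, and using the sparsity of $\beta^*$, gives
\[
\Lc_N(u)\le\lambda\big(2\sqrt s\|u\|-\|u\|_1\big)+\mu_vD_{v-1}\|u\|.
\]
If $\|u\|_1\ge1/N$, then \eqref{eq:growth} and \eqref{eq:deviation} yield
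\[
\min\{\|u\|,1/c_x\}\le a+\frac{D_{v-1}}{4c_xR_{v-1}}.
\]
The same holds if $\|u\|_1<1/N$, since $a\ge1/N$. The right-hand side is less than $1/c_x$, and $c_xR_{v-1}\ge1$. Hence $\|u\|\le a+D_{v-1}/4$.

The vector $\soft(\beta^*+g_v,t_v)-\beta^*$ vanishes off the support of $\beta^*$, and its entries are at most $2t_v$ in size. Since soft thresholding is $1$-Lipschitz,
\begin{equation}\label{eq:recursion}
D_v\le\|u\|+2t_v\sqrt s\le\frac{D_{v-1}}4+a+\frac{c_xR_{v-1}\,b}{\sqrt{w_v}}.
\end{equation}
As $w_v\ge1/(2V)$, the three terms are at most $R_{v-1}/4$, $R_{v-1}/8$ and $R_{v-1}/8$. Thus $D_v\le R_{v-1}/2\le R_v$.

\medskip\noindent\emph{Step 4: the last rounds.}
For $v>V/2$ we have $c_xR_{v-1}=1$ and $w_v^{-1/2}\le2\cdot2^{(V-v)/2}$. Iterating \eqref{eq:recursion} from $D_{V/2}\le1$ gives
\[
D_V\le4^{-V/2}+\frac43a+2b\sum_{j\ge0}\Big(\frac{\sqrt2}4\Big)^j\le N^{-2}+2a+4b.
\]
The final projection does not increase the error and keeps it at most $2$. This proves the bound with probability at least $1-1/N$, and in expectation. \qed

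\begin{thebibliography}{99}
\small

\bibitem{dwork} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.

\bibitem{belloni} A. Belloni and V. Chernozhukov, ``$\ell_1$-penalized quantile regression in high-dimensional sparse models,'' \emph{Ann. Statist.}, 2011.

\bibitem{wang13} L. Wang, ``The $L_1$ penalized LAD estimator for high dimensional linear regression,'' \emph{J. Multivariate Anal.}, 2013.

\bibitem{frappe} W. Liu, X. Mao, X. Zhang, and X. Zhang, ``Efficient sparse least absolute deviation regression with differential privacy,'' arXiv:2401.01294, 2024.

\bibitem{cai} T. T. Cai, Y. Wang, and L. Zhang, ``The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy,'' \emph{Ann. Statist.}, 2021. Corrected version: arXiv:1902.04495.

\bibitem{wanggu} L. Wang and Q. Gu, ``Differentially private iterative gradient hard thresholding for sparse learning,'' in \emph{IJCAI}, 2019.

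\bibitem{chang} J. Chang, L. Yang, M. Zha, and W.-X. Zhou, ``Adapting to noise tails in private linear regression,'' arXiv:2603.07505, 2026.

\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.

\bibitem{rudelson} M. Rudelson and S. Zhou, ``Reconstruction from anisotropic random measurements,'' \emph{IEEE Trans. Inf. Theory}, 2013.

\bibitem{oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, 2016.

\bibitem{birge} L. Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.

\bibitem{baraud} Y. Baraud, ``From robust tests to Bayes-like posterior distributions,'' \emph{Probab. Theory Related Fields}, 2024.

\bibitem{hu} L. Hu, S. Ni, H. Xiao, and D. Wang, ``High dimensional differentially private stochastic optimization with heavy-tailed data,'' in \emph{PODS}, 2022.

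\bibitem{shen} Z. Shen, C. Wang, S. Wang, and Y. Yan, ``High-dimensional differentially private quantile regression: Distributed estimation and statistical inference,'' arXiv:2508.05212, 2025.

\bibitem{gucai} J. Gu and T. T. Cai, ``Learning sparse support under differential privacy: Adaptive algorithms and minimax limits,'' arXiv:2610.05867, 2026.

\bibitem{kumar} S. Kumar, S. Pandey, P. Sarkar, and K. Tian, ``On the curse of dimensionality in private sparse covariance estimation and PCA,'' arXiv:2606.21951, 2026.

\bibitem{chen} F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi, ``Beyond covariance matrix: The statistical complexity of private linear regression,'' arXiv:2502.13115, 2025.

\bibitem{brown} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith, ``Insufficient statistics perturbation: Stable estimators for private least squares,'' arXiv:2404.15409, 2024.

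\bibitem{mcsherry} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.

\bibitem{bksw} M. Bun, G. Kamath, T. Steinke, and Z. S. Wu, ``Private hypothesis selection,'' in \emph{NeurIPS}, 2019.

\bibitem{asi} H. Asi, J. Ullman, and L. Zakynthinou, ``From robustness to privacy and back,'' in \emph{ICML}, 2023.

\bibitem{hopkins} S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, ``Robustness implies privacy in statistical estimation,'' in \emph{STOC}, 2023.

\bibitem{anderson} P. Anderson, A. Bakshi, M. Majid, and S. Tiegel, ``Sample-optimal private regression in polynomial time,'' arXiv:2503.24321, 2025.

\bibitem{chaudhuri} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, 2011.

\bibitem{feldman} V. Feldman, T. Koren, and K. Talwar, ``Private stochastic convex optimization: Optimal rates in linear time,'' in \emph{STOC}, 2020.

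\bibitem{asilevy} H. Asi, D. Levy, and J. C. Duchi, ``Adapting to function difficulty and growth conditions in private optimization,'' in \emph{NeurIPS}, 2021.

\bibitem{barber} R. F. Barber and J. C. Duchi, ``Privacy and statistical risk: Formalisms and minimax bounds,'' arXiv:1412.4451, 2014.

\bibitem{acharya} J. Acharya, Z. Sun, and H. Zhang, ``Differentially private Assouad, Fano, and Le Cam,'' in \emph{ALT}, 2021.

\bibitem{raskutti} G. Raskutti, M. J. Wainwright, and B. Yu, ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls,'' \emph{IEEE Trans. Inf. Theory}, 2011.

\bibitem{baraniuk} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, 2008.

\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.

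\bibitem{dudley} R. M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, 1978.

\bibitem{devroye} L. Devroye and T. J. Wagner, ``Distribution-free consistency results in nonparametric discrimination and regression function estimation,'' \emph{Ann. Statist.}, 1980.

\bibitem{awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, 1985.

\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\end{thebibliography}

\end{document}
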